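# The Statistical Price of Unknown Frames in Spatiotemporal Trajectory Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial time course consists of $K$ sections of about $n$ cells each, and every section is recorded in its own unknown rigid frame. We determine how accurately the evolving tissue can be recovered from such data. For paths of bounded Wasserstein–Fisher–Rao speed in total dimension $d\ge3$, the minimax error in the bounded-Lipschitz distance modulo rigid motion is of order

$$\frac1K+(nK)^{-1/(d+1)}+\frac1{\sqrt{n\log K}},$$

provided $n$ exceeds a fixed power of $\log K$. The first two terms are the rate for known frames, so the third is the exact price of registration. The tissue need not have a density or an identifiable pose. The same price holds for smooth statistics of the tissue. There it changes the polynomial rate once $K$ is polynomially larger than $\sqrt n$, whatever the number of genes. The optimal estimator registers the sections at all spatial scales and then removes the remaining pose noise by matching moments. For smooth horizontal gradient dynamics of an asymmetric tissue, it also recovers velocity, growth and cell trajectories in one common frame at a polynomial rate.

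## 1 Introduction

Trajectory inference reconstructs a changing population from samples taken at different times. Its theory rests on the fact that neighbouring times can share information. Lavenant et al. (2024) show that one cell per time point suffices for consistency when the time points are dense. Spatial experiments lack the common coordinates that make this sharing possible, since each section is rotated and shifted before it is measured.

Wang et al. (2026) give a geometric treatment of this ambiguity. They take the quotient of Wasserstein–Fisher–Rao (WFR) transport by rigid motions and learn *horizontal* dynamics, whose velocity has no net translation or rotation. Their guarantee treats the snapshots as exact measures and recovers an interpolation between them. It leaves open how well the tissue that generated the data can be recovered, and how much is lost by not knowing the frames.

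The difficulty is that poses are estimated from the same cells as the tissue. A pose fitted to one section is uncertain at order $n^{-1/2}$ or more, and averaging the registered sections blurs the result. For a nearly symmetric tissue the pose may not be identifiable at all. Wang et al. meet such a case in a small, almost round chicken heart section.

We prove three results.

- **A lower bound.** Unknown frames force an error of order $(n\log K)^{-1/2}$ on every estimator, even for a stationary tissue.
- **A matching estimator.** This term is the whole cost of unknown frames, with no assumption of spatial smoothness or asymmetry. This gives the minimax rate up to constants (Theorem 1).
- **Recovery of the dynamics.** Shapes stably determine horizontal gradient dynamics. This gives finite-sample bounds on velocity, growth, trajectories and rigid drift (Theorem 2).

## 2 Related work

**Statistics of snapshot data.** Yao et al. (2025) prove rates for smoothed marginals of a diffusion. Kim (2026) studies the prediction of distributions from snapshots, where a pooling window with exponent $1/(d+1)$ also appears. Minimax rates for velocity fields are given in arXiv:2612.36014. These works assume a common frame. Spatial methods estimate the frames (Zeira et al., 2022; Wang et al., 2026), but we know of no earlier minimax theory for a time course observed in this way.

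**Estimation under group actions.** Multi-reference alignment concerns a fixed signal observed under unknown group elements. The sharp rates of Bandeira et al. (2020) and Dou et al. (2024) are for band-limited signals whose active Fourier coefficients are bounded below. Balanov et al. (2025) study orbit recovery under rigid motions. Bigot et al. (2013) treat shifted Poisson processes with a known law of the shifts. We allow arbitrary measures that change in time, and arbitrary frames. Our lower bound adapts the two-frequency idea of Bandeira et al.

**Moment matching.** The rate $(n\log K)^{-1/2}$ is known for estimating the distribution of the biases of $K$ coins, each tossed $n$ times (Vinayak et al., 2019, following Tian et al., 2017). Localizing first and then matching moments is due to Han et al. (2018). Here each latent variable is a whole measure, and generic multivariate moment matching loses a factor depending on dimension. Proposition 6 removes this loss by using the algebraic structure of an orbit, one scale at a time.

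## 3 Tissues observed in unknown frames

### 3.1 Paths and sections

A cell state is $z=(x,q)\in\mathbb R^{d_x}\times\mathbb R^{d_q}$, with $d_x\ge2$, $d_q\ge0$ and $d=d_x+d_q$. A pose $h=(R,b)\in G=\mathrm{SE}(d_x)$ acts by $hz=(Rx+b,q)$, and $h\mu$ denotes the pushforward. Put $|h|=\|R-I\|+|b|$ and $G_r=\{h:|b|\le r\}$.

Let $\mathcal M$ be the set of measures on the closed unit ball with mass in $[1,2]$. Let $\mathcal P$ be the set of weakly continuous paths $\rho:[0,1]\to\mathcal M$ of bounded WFR speed:

$$\partial_t\rho+\nabla\cdot(\rho u)=g\rho,\qquad \int(|u_t|^2+g_t^2)\,d\rho_t\le1\quad\text{for a.e. }t.\tag{1}$$

For $k=1,\dots,K$ we observe independent Poisson processes with intensities

$$n\mu_k,\qquad \mu_k=h_k\rho_{k/K},$$

where $n\ge1$ and the poses $h_k\in G_1$ are arbitrary and unknown. Cell counts therefore carry the information about abundance. We assume $K\ge3$ and write $N=nK$ and $L=\log K$.

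For an integer $s\ge1$, let $\|f\|_{C^s}$ be the largest supremum of the operator norms of $f,Df,\dots,D^sf$. With $\langle f,\sigma\rangle=\int f\,d\sigma$, define

$$\|\sigma\|_s=\sup_{\|f\|_{C^s}\le1}\langle f,\sigma\rangle,\qquad \bar d_s(\mu,\nu)=\inf_{h\in G}\|\mu-h\nu\|_s .$$

The case $s=1$ is the bounded-Lipschitz distance, which is equivalent to $W_1$ on probability measures in a ball. Every $\|\cdot\|_s$ controls the error in total mass and the maximum mean discrepancy of a fixed Gaussian kernel. The minimax risk, over possibly randomized estimators, is

$$\mathcal R_s=\inf_{\hat\rho}\ \sup_{\rho\in\mathcal P,\ h_k\in G_1}\ \mathbb E\int_0^1\bar d_s(\hat\rho_t,\rho_t)\,dt .$$

### 3.2 The minimax rate

Set

$$\varepsilon=\frac1K+N^{-s/(d+1)}+\frac1{\sqrt{nL}},\qquad
\varepsilon_0=\begin{cases}N^{-s/(d+1)},&s<(d+1)/3,\\ N^{-1/3}(\log N)^{(d+3)/2},&s\ge(d+1)/3.\end{cases}$$

**Theorem 1 (The price of unknown frames).** *Fix $\delta>0$ and suppose $n\ge L^{\max(4d+2,\,2s)}$. With constants depending only on $d,s,\delta$:*

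1. *$\mathcal R_s\gtrsim\varepsilon$.*
2. *If $s<(d+1)/3$, or if $K\notin(n^{1/2-\delta},n^{1/2+\delta})$, then $\mathcal R_s\asymp\varepsilon$. In the remaining case this holds up to a power of $\log N$.*
3. *If the poses are known, the minimax risk is at most a constant times $K^{-1}+\varepsilon_0$ and at least a constant times $K^{-1}+N^{-s/(d+1)}$. This part holds for all $n\ge1$.*

For $s=1$ and $d\ge3$, unknown frames cost only a constant factor exactly when $K\lesssim n^{(d-1)/2}L^{(d+1)/2}$. Sections can then be pooled as efficiently as if they had been registered in advance.

For $s\ge(d+1)/3$, the price appears near $K=\sqrt n$ in every dimension. With $K=n$, for example, the risk is at most $n^{-2/3}$ up to logarithms for known frames, and of order $(n\log n)^{-1/2}$ for unknown frames.

### 3.3 From shapes to horizontal dynamics

Snapshots do not determine an arbitrary pair $(u,g)$, so we now take it in least-action form. Fix $\lambda\in[0,1]$ and $\kappa>0$. Let $\mathcal H$ consist of the pairs $(\rho,\phi)$ with $\rho\in\mathcal P$ that satisfy the following conditions for all $t$.

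- *Gradient form.* Equation (1) holds with $u=\nabla\phi$ and $g=\lambda\phi$, and $\|\phi\|_{C^{s+1}}\le1$ jointly in $(t,z)$.
- *Horizontality.* $\int\nabla\phi_t\cdot\xi\,d\rho_t=0$ for every rigid field $\xi=(a+\Omega x,0)$ with $\Omega^\top=-\Omega$.
- *Asymmetry.* $\|h\rho_t-\rho_t\|_{s+1}\ge\kappa\min(1,|h|)$ for all $h\in G$.

Horizontality is the condition of Wang et al. (2026). It holds automatically for the gradient flow of a smooth $G$-invariant energy. Write $X_t$ for the flow of $u$.

**Theorem 2 (Recovery in one frame).** *There is an estimator $(\hat\rho,\hat\phi)$, with associated $\hat u,\hat g,\hat X$, such that for every $(\rho,\phi)\in\mathcal H$ and all poses $h_k\in G_1$,*

$$\mathbb E\left[\sup_t\|\hat\rho_t-\rho_t\|_s+\Big(\int_0^1\!\!\int\big(|\hat u-u|^2+|\hat g-g|^2\big)d\rho_t\,dt\Big)^{1/2}+\Big(\int\sup_t|\hat X_t-X_t|^2d\rho_0\Big)^{1/2}\right]\lesssim\mathcal R_s^{1/4}$$

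*after the estimate is moved by a single, time-independent rigid motion. The constant depends only on $d,s,\kappa$.*

Registration errors therefore need not accumulate as sections are added. For $s\ge(d+1)/3$, the polynomial exponent in this bound does not depend on the molecular dimension.

## 4 The estimator

We estimate $\rho_t$ at each observation time $t$ and extend the estimate piecewise constantly. The extension costs $O(1/K)$. First split every section by thinning into three independent parts of intensity $n\mu_k/3$. All proofs are in Appendix A.

### 4.1 Pilot estimates at every scale

Let $P_j$ be convolution with the density $\gamma_j$ of $\mathcal N(0,4^{-j}I_d)$. The smoothed Hellinger distance

$$H_j(\mu,\nu)=\big\|\sqrt{P_j\mu}-\sqrt{P_j\nu}\big\|_{L^2}$$

is invariant under $G$. For $0\le j\le J=\lfloor(\log_2N)/(d+1)\rfloor$, put

$$\eta_j=\Big(\frac{2^{j(d+1)}}N\Big)^{1/3},\qquad \beta_j=\eta_j\log^{(d+1)/2}(e/\eta_j),\qquad r_j=C_0\Big(\beta_j+\sqrt{\frac{\log N}n}\Big).$$

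Since $\eta_j\asymp2^{-(J-j)(d+1)/3}$, we have

$$\sum_{j\le J}2^{-js}\beta_j+2^{-Js}\lesssim\varepsilon_0.\tag{2}$$

**Proposition 3 (Pilot estimates).** *If $C_0\ge1$ is large enough, the first two parts of the data give measures $F_{jk}$ such that, with probability at least $1-1/N$, $H_j(F_{jk},\mu_k)\le r_j$ for all $j\le J$ and $k\le K$.*

Each pilot lives in the frame of its own section. For the rest of this section we condition on the pilots and assume this event.

### 4.2 Registration

Let $\mathcal I=\{k:|k/K-t|\le N^{-1/3}\}$ and $B=|\mathcal I|$. Choose a template $\nu\in\mathcal M$ and poses $\hat h_k\in G_1$ with

$$H_j(\hat h_k\nu,F_{jk})\le2r_j\qquad(j\le J,\ k\in\mathcal I).$$

The choice $\nu=\rho_t$, $\hat h_k=h_k$ is feasible, because Lemma A.1(b) gives $H_j(\rho_t,\rho_{k/K})\le2^jN^{-1/3}\le\eta_j$.

Call a family $(h_k'\mu)_{k\in\mathcal I}$ *admissible with shape $\mu$* if $\mu\in\mathcal M$, $h_k'\in G_2$, and $H_j(h_k'\mu,\nu)\le4r_j$ for all $j\le J$ and $k\in\mathcal I$. Define

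$$\tilde\sigma_k=\hat h_k^{-1}\mu_k,\qquad \sigma_k^\circ=\hat h_k^{-1}h_k\rho_t .$$

Then $H_j(\tilde\sigma_k,\nu)\le3r_j$, and $\sigma^\circ$ is admissible with shape $\rho_t$. Lemma A.1(a) and (2) give

$$\bar d_s(\nu,\rho_t)\lesssim\varepsilon_0+\sqrt{(\log N)/n}.\tag{3}$$

### 4.3 Matching moments

We now improve the last term of (3) by a factor $L$. Assume that $K\ge n^{1/2+\delta}$, that $n\ge L^{4d+2}$, and that $K$ is large. Then

$$B\asymp(K^2/n)^{1/3},\qquad \log B\asymp\log N\asymp L,\qquad N^{-1/3}\asymp(nB)^{-1/2}.\tag{4}$$

Let $j_0=\lceil\log_2L\rceil$ and $Q=[-4,4]^d$. Let $V_j$ be the space of polynomials of degree at most $2^j$, with dimension $m_j$. Give $V=V_{j_0}$ the inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$ of $L^2(\nu+\mathrm{Leb}|_Q)$, and let $\Pi_j$ be the orthogonal projection onto $V_j$. For a measure $\sigma$ on $Q$, define $y(\sigma)\in V$ by

$$(f,y(\sigma))=\langle f,\sigma-\nu\rangle\qquad(f\in V).$$

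**Lemma 4 (Localization).** *There is a radius $r_*=C_1\sqrt{L/n}$ such that every $\sigma$ that is one of the $\tilde\sigma_k$, or belongs to an admissible family, satisfies $\|y(\sigma)\|\le r_*$ and $\int f^2d\sigma\le2\|f\|^2$ for all $f\in V$.*

By (4) we can fix a constant $\theta\in(0,1/24]$ with $e^{\theta nr_*^2}\le B^{1/8}$. Set

$$\Gamma=\theta n\sum_{j\le j_0}\frac{\Pi_j}{2^{j+1}m_j},\qquad w=\Gamma^{1/2}\,\frac{w_1+iw_2}{\sqrt2},$$

where $w_1,w_2$ are independent standard Gaussians in $V$. Let $\|\cdot\|_w$ be the $L^2$ norm under the law of $w$. The generating function of a family $\sigma$, and its empirical counterpart, are

$$\Phi_\sigma(w)=\frac1B\sum_{k\in\mathcal I}e^{\langle w,\sigma_k-\nu\rangle},\qquad
\hat\Phi(w)=\frac{e^{-\langle w,\nu\rangle}}B\sum_{k\in\mathcal I}\ \prod_{z}\Big(1+\frac{3w(\hat h_k^{-1}z)}n\Big).$$

The product runs over the third part of section $k$. We define $\hat\rho_t$ as the shape of an admissible family minimizing $\|\hat\Phi-\Phi_\sigma\|_w$.

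**Proposition 5 (Moments can be estimated).** $\mathbb E\|\hat\Phi-\Phi_{\sigma^\circ}\|_w\lesssim B^{-1/4}$.

**Proposition 6 (Moments determine the shape).** *Admissible families $\sigma,\sigma'$ with shapes $\mu,\mu'$ satisfy*

$$\bar d_s(\mu,\mu')\lesssim\varepsilon_0+\frac{r_*}L+r_*B^{1/8}\|\Phi_\sigma-\Phi_{\sigma'}\|_w .$$

Registration confines the sections to radius $r_*$. About $L$ moments can be estimated on this region, and they resolve distances down to $r_*/L\asymp(nL)^{-1/2}$.

## 5 Discussion and conclusion

Unknown frames change the design of a time course. For $s=1$ and $d\ge3$, accuracy $\epsilon$ with known frames requires $K\gtrsim1/\epsilon$ and $nK\gtrsim\epsilon^{-(d+1)}$, and the cells may be spread thinly over many times. Unknown frames add the requirement $n\gtrsim\epsilon^{-2}/\log K$. In the range of Theorem 1, these three conditions are also sufficient.

**Limitations.** The estimator searches over large sets, and we do not show that the rate can be attained in polynomial time. For $s\ge(d+1)/3$ a logarithmic gap remains near $K=\sqrt n$. The exponent $1/4$ in Theorem 2 is not claimed to be optimal. The WFR geometry defines our class of paths, but the loss is $\bar d_s$, and the sharp rate in the quotient WFR distance remains open.

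## A Proofs and supplementary results

The estimator selects from compact sets defined by continuous conditions, so its choices can be made measurably. If a feasible set is empty, it returns a fixed element of $\mathcal M$.

### A.1 Gaussian smoothing

Part (b) below is a form of the regularization studied by Luise and Savaré (2021). Part (c) follows the approach of Ghosal and van der Vaart (2001).

**Lemma A.1.** *(a) Let $\mu,\nu$ have mass at most $2$ and support in the ball of radius $3$. Put $\sigma=\mu-\nu$ and $[\sigma]_j=\sup\{\langle p,\sigma\rangle:p\in V_j,\ \sup_Q|p|\le1\}$. For $0\le i\le J$,*

$$\|\sigma\|_s\lesssim\sum_{j\le i}2^{-js}[\sigma]_j+\sum_{j=i}^J2^{-js}H_j(\mu,\nu)+2^{-Js}.$$

*For $i=0$ the first sum can be omitted.*

*(b) For $\rho\in\mathcal P$, $H_j(\rho_t,\rho_{t'})\le2^j|t-t'|$ and $\|\rho_t-\rho_{t'}\|_1\lesssim|t-t'|$. For $\mu\in\mathcal M$, $H_j(h\mu,h'\mu)\lesssim2^j\sup_{|z|\le1}|hz-h'z|$.*

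*(c) For $\eta\le1$, $\mathcal M$ has an $\eta$-net in $H_j$ of log-cardinality $O(2^{jd}\log^{d+1}(e/\eta))$.*

*Proof.* (a) Let $S_j=I-(I-P_j)^s$, which is $P_j$ times an operator bounded on $L^\infty$. Since $P_j=P_{j+1}^4$,

$$S_{j+1}-S_j=P_{j+1}(I-P_{j+1}^3)\sum_{a+b=s-1}(I-P_j)^a(I-P_{j+1})^b .$$

Each of $I-P_j$, $I-P_{j+1}$ and $I-P_{j+1}^3$ maps $C^{r+1}$ to $C^r$ with norm $O(2^{-j})$. Also $\|P_j\sigma\|_{L^1}\le3H_j(\mu,\nu)$ by Cauchy–Schwarz. Telescoping from $S_i$ to $S_J$ gives, for $\|f\|_{C^s}\lesssim1$,

$$|\langle f,\sigma\rangle|\lesssim\|f\|_\infty H_i+\sum_{j=i+1}^J2^{-js}H_j+2^{-Js}.\tag{5}$$

This proves the case $i=0$.

Let $\chi$ be a smooth cutoff supported in $Q$ and equal to $1$ on the ball of radius $3$. Simultaneous approximation (Bagby et al., 2002) provides $p_j\in V_j$ with $\sup_Q|\chi f-p_j|\lesssim2^{-js}$ and $\|p_j\|_{C^s(Q)}\lesssim1$. Write $p_i=p_0+\sum_{j=1}^i(p_j-p_{j-1})$, which gives the first sum. Then apply (5) to $\chi\cdot(\chi f-p_i)$.

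(b) Equation (1) and Cauchy–Schwarz give

$$|\partial_tP_j\rho_t(z)|^2\le P_j\rho_t(z)\int\big(4^j(z-z')\cdot u_t(z')+g_t(z')\big)^2\gamma_j(z-z')\,d\rho_t(z').$$

Dividing by $4P_j\rho_t(z)$ and integrating in $z$ yields

$$\big\|\partial_t\sqrt{P_j\rho_t}\big\|_{L^2}^2\le\tfrac14\int(4^j|u_t|^2+g_t^2)\,d\rho_t.$$

This gives the first bound, and the second follows directly from (1). For the third, apply the same computation to the pushforwards of $\mu$ by $(1-t)h+th'$.

(c) Cover the unit ball by $O(2^{jd})$ balls of radius $2^{-j-1}$. The $r$th derivative of $z'\mapsto\gamma_j(\cdot-z')\in L^1$ in a unit direction has norm at most $2^{jr}\sqrt{r!}$, by the second moment of the Hermite polynomial. Taylor expansion on each ball therefore places $P_j\mathcal M$ within $L^1$ distance $2^{1-r}$ of a subspace of dimension $O(2^{jd}r^d)$. Take $r$ to be a large multiple of $\log(e/\eta)$. Cover a bounded ball of that subspace at a mesh of order $\eta^2$, and use $H_j^2\le\|P_j\sigma\|_{L^1}$. ∎

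### A.2 Proof of Proposition 3

We use selection by tests (Birgé, 2007), with a statistic of the type used by Baraud and Birgé (2018).

**Lemma A.2.** *Let $\Xi$ be a Poisson process with intensity density $v^2$, where $0\le v\in L^2$. Let $\mathcal A$ be a finite set of nonnegative $L^2$ functions. There is a selector $\hat a\in\mathcal A$ such that, for each $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$\|\hat a-v\|_{L^2}^2\lesssim\min_{a\in\mathcal A}\|a-v\|_{L^2}^2+\log|\mathcal A|+\tau .$$

*Proof.* For $a\ne b$ put $\bar a=(a+b)/2$, $D=\|b-a\|_{L^2}$ and $\psi=(b-a)/(a+b)\in[-1,1]$, with $0/0=0$. The statistic $T=\int\psi\,d\Xi-\int\psi\bar a^2$ is antisymmetric in $(a,b)$. Say that $b$ beats $a$ if $T>0$, breaking ties arbitrarily.

Suppose $\|v-a\|_{L^2}\le D/16$. Then

$$\mathbb ET=\int(b-a)(v-\bar a)+\int\psi(v-\bar a)^2\le-\tfrac7{16}D^2+\tfrac{81}{256}D^2\le-\tfrac19D^2 .$$

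Also $\operatorname{Var}T=\|\psi v\|_{L^2}^2\le(D/2+9D/16)^2$. By Bernstein's inequality, $b$ beats $a$ with probability at most $e^{-cD^2}$.

Select the candidate that minimizes the largest distance to a candidate beating it, taken as zero if there is none. Let $a$ be closest to $v$, and put $r=16\|v-a\|_{L^2}+\sqrt{(\log|\mathcal A|+\tau)/c}$. With probability at least $1-e^{-\tau}$, nothing farther than $r$ from $a$ beats $a$. The same then holds for $\hat a$. If $\hat a\ne a$, one of them beats the other, so $\|\hat a-a\|_{L^2}\le r$. ∎

*Proof of Proposition 3.* Fix $j$ and $k$. Add independent noise of density $\gamma_j$ to every cell, so each part of section $l$ has intensity $(n/3)P_j\mu_l$. Take $B_j=\lceil K2^{-j}\eta_j\rceil\le K$ consecutive sections that include $k$. For each of them, $H_j(\rho_{l/K},\rho_{k/K})\le\eta_j$.

View their first parts as one Poisson process on a disjoint union. As candidate intensities use $((n/3)P_jh_l'\mu)_l$. Here $\mu$ runs over an $\eta_j$-net of $\mathcal M$, and each $h_l'$ runs over a $2^{-j}n^{-1/2}$-net of $G_1$. The log-cardinality is

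$$O\big(2^{jd}\log^{d+1}(e/\eta_j)+B_j\log N\big).$$

Since $2^{jd}/(nB_j)\le\eta_j^2$, Lemma A.2 with $\tau=4\log N$ selects a candidate with

$$\frac1{B_j}\sum_lH_j^2(h_l'\mu,\mu_l)\lesssim\beta_j^2+\frac{\log N}n.$$

Some single $l$ satisfies the same bound. The pose $h=h_kh_l^{-1}h_l'\in G_3$ then has $H_j^2(h\mu,\mu_k)\lesssim\beta_j^2+(\log N)/n$.

Now apply Lemma A.2 to the second part of section $k$. The candidates are the images of the selected $\mu$ under a $2^{-j}n^{-1/2}$-net of $G_3$. Their log-cardinality is $O(\log N)$, so the selected measure $F_{jk}$ has the required accuracy. A union bound over the $2(J+1)K\le N^3$ selections completes the proof. ∎

### A.3 Proof of Lemma 4

Put $D=2^{j_0}\asymp L$ and $j_1=(d+2)j_0$, which is at most $J$ for large $K$. By (4),

$$H:=H_{j_1}(\sigma,\nu)\le4r_{j_1}\lesssim\sqrt{L/n}.$$

Sup norms in this proof are over $Q$. For a polynomial $p$ of degree at most $2D$, the Markov and Nikolskii inequalities give

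$$\|\partial_ip\|_\infty\le D^2\|p\|_\infty,\qquad\|p\|_\infty\lesssim D^d\|p\|_{L^2(Q)}.\tag{6}$$

Write $P=P_{j_1}$. It is invertible on polynomials, so $p=P\tilde p$ for a polynomial $\tilde p$. On $Q$, the Hermite expansion and (6) give

$$P(\tilde p^2)-p^2=\sum_{\alpha\ne0}\frac{4^{-j_1|\alpha|}}{\alpha!}(\partial^\alpha p)^2\lesssim D^{-2d}\|p\|_\infty^2 .$$

Apply Cauchy–Schwarz to $\langle p,\sigma-\nu\rangle=\int\tilde p\,(\sqrt{P\sigma}-\sqrt{P\nu})(\sqrt{P\sigma}+\sqrt{P\nu})$. This gives

$$|\langle p,\sigma-\nu\rangle|\lesssim H\big(\|p\|_{L^2(\sigma)}+\|p\|_{L^2(\nu)}+D^{-d}\|p\|_\infty\big).\tag{7}$$

For $p=f^2$ with $f\in V$, the right side is $O(HD^{2d}\|f\|^2)$. This is $O(L^{-1/2}\|f\|^2)$ because $n\ge L^{4d+2}$. Hence $\int f^2d\sigma\le2\|f\|^2$ for large $K$. Now (7) with $p=f$ gives $|(f,y(\sigma))|\lesssim H\|f\|$. ∎

### A.4 Proof of Proposition 5

Extend $(\cdot,\cdot)$ bilinearly to complex polynomials. We have $\operatorname{tr}\Gamma\le\theta n$, so $e^{(y,\Gamma y)}\le B^{1/8}$ whenever $\|y\|\le r_*$. Gaussian integration gives

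$$\mathbb E_we^{4\operatorname{Re}(w,y)}=e^{4(y,\Gamma y)},\qquad\mathbb E_we^{12\|w\|^2/n}=\det(I-12\Gamma/n)^{-1}\le2 .\tag{8}$$

*Variance.* The registered third parts are independent Poisson processes with intensities $n\tilde\sigma_k/3$. A Poisson process of intensity $\Lambda$ satisfies $\mathbb E\prod_z(1+f(z))=e^{\langle f,\Lambda\rangle}$. Hence $\hat\Phi(w)$ is unbiased for $\Phi_{\tilde\sigma}(w)$. It is an average of $B$ independent terms, and by Lemma 4 the $k$th has second absolute moment

$$\exp\Big(2\operatorname{Re}(w,y(\tilde\sigma_k))+\frac3n\int|w|^2d\tilde\sigma_k\Big)\le\exp\Big(2\operatorname{Re}(w,y(\tilde\sigma_k))+\frac{6\|w\|^2}n\Big).$$

Cauchy–Schwarz and (8) give $\mathbb E\|\hat\Phi-\Phi_{\tilde\sigma}\|_w^2\le2B^{-3/4}$.

*Bias.* Lemma A.1(b) and (6) give $\|y(\tilde\sigma_k)-y(\sigma_k^\circ)\|\lesssim L^{d+2}N^{-1/3}$. Differentiate $e^{(w,y)}$ along the segment between these two vectors. By Hölder's inequality, (8) and (4),

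$$\|\Phi_{\tilde\sigma}-\Phi_{\sigma^\circ}\|_w\lesssim\sqrt n\,L^{d+2}N^{-1/3}B^{1/8}\lesssim L^{d+2}B^{-3/8}\lesssim B^{-1/4}.\qquad∎$$

### A.5 Proof of Proposition 6

We first show that a polynomial image can be described by few linear coordinates. Related sketches appear in Zhang and Kileel (2023).

**Lemma A.3.** *Let $S$ be the image of a polynomial map $\mathbb R^p\to\mathbb R^m$ of degree at most $D$, where $D\ge1$. There is a linear map $A:\mathbb R^m\to\mathbb R^\ell$ with $\ell\lesssim p\log(2D)$ and $\|A\|\lesssim\sqrt m$ such that $|v|/3\le|Av|\le|v|$ on $S$.*

*Proof.* Let $T=\{v/|v|:0\ne v\in S\}$. By Warren's theorem, $M\ge p$ polynomials of degree at most $D$ in $p$ variables have at most $(8eDM/p)^p$ sign patterns (see Goldberg and Jerrum, 1995). The half-spaces $\{\xi:\xi\cdot v>0\}$, $v\in T$, therefore have VC dimension at most $v_0=Cp\log(2D)$.

Under any probability measure, a class of VC dimension at most $v_0$ has $L^1$ covering numbers at most $(2/\eta)^{Cv_0}$. The standard Gaussian measure of the symmetric difference of two of our half-spaces is their angle divided by $\pi$. So $T$ has Euclidean covering numbers at most $(C/\eta)^{Cv_0}$. Dudley's integral bounds its Gaussian width by $C\sqrt{v_0}$.

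For a standard Gaussian $\ell\times m$ matrix $W$, the matrix deviation inequality then gives

$$\mathbb E\sup_{v\in T}\big||Wv|-\sqrt\ell\big|\lesssim\sqrt{v_0}.$$

These three facts are in Vershynin (2018, Chapters 8 and 9). Take $\ell$ to be a large multiple of $v_0$. With positive probability the supremum is at most $\sqrt\ell/2$ and $\|W\|_F\le2\sqrt{\ell m}$. Put $A=2W/(3\sqrt\ell)$. ∎

*Proof of Proposition 6.* Put $\Delta=\|\Phi_\sigma-\Phi_{\sigma'}\|_w$.

*Coordinates.* The vector $\Pi_jy(h\mu)$ is a polynomial of degree at most $2^j$ in the entries of $h$. Apply Lemma A.3 to

$$(a,a',h,h')\mapsto a\,\Pi_jy(h\mu)+a'\,\Pi_jy(h'\mu'),$$

with all entries treated as free real variables. We obtain maps $A_j:V_j\to\mathbb R^{\ell_j}$ with $\ell_j\lesssim j+1$. Define

$$\zeta_{ji}=\frac{(A_j\Pi_jy)_i}{r_*}=(v_{ji},y),\qquad j\le j_0,\ i\le\ell_j.$$

By Lemma 4, these coordinates lie in $[-1,1]$ on both families. Moreover

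$$[\sigma_k-\sigma_l']_j\lesssim\|\Pi_j(y(\sigma_k)-y(\sigma_l'))\|\le3r_*\sum_i|\zeta_{ji}(\sigma_k)-\zeta_{ji}(\sigma_l')|.\tag{9}$$

*Their moments nearly agree.* We have $v_{ji}\in V_j$ and $\|v_{ji}\|\lesssim\sqrt{m_j}/r_*$. The operator $\Gamma$ preserves $V_j$ and is at least $\theta n/(2^{j+1}m_j)$ there. Since $m_j\le(2^j+1)^d$,

$$\|\Gamma^{-1/2}v_{ji}\|\le C^{j+1}/\sqrt L .$$

Let $T_r$ be the difference between the averages of $(\Gamma^{1/2}y)^{\otimes r}$ over the two families. The identity $\mathbb E_we^{(w,y)}\overline{e^{(w,y')}}=e^{(y,\Gamma y')}$ gives

$$\Delta^2=\sum_{r\ge0}\frac{\|T_r\|^2}{r!}.$$

For a monomial $\zeta^\alpha$ of degree $r\le L$, the two averages therefore differ by at most

$$\Delta\sqrt{r!}\prod_{j,i}\big(C^{j+1}/\sqrt L\big)^{\alpha_{ji}}\le\Delta\prod_{j,i}C^{(j+1)\alpha_{ji}}.\tag{10}$$

*Polynomial approximation.* On the cube where all $\zeta_{ji}\in[-1,1]$, define

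$$\psi(\zeta)=\min_{l\in\mathcal I}\sum_{j,i}2^{-j}|\zeta_{ji}-\zeta_{ji}(\sigma_l')|.$$

This function is bounded by a constant, is $2^{-j}$-Lipschitz in $\zeta_{ji}$, and vanishes on the second family.

The Jackson operator of degree $D\ge0$ on $C[-1,1]$ has norm one and approximates $1$-Lipschitz functions within $C/(D+1)$. Apply it in each variable $\zeta_{ji}$ with degree

$$D_j=\lfloor\theta'L2^{-j/2}\rfloor,$$

where $\theta'>0$ is a constant chosen below. We obtain a polynomial $p$, bounded by a constant on the cube, with

$$\|p-\psi\|_\infty\lesssim\sum_j\frac{\ell_j2^{-j}}{D_j+1}\lesssim\frac1{\theta'L}.$$

Expanding $p$ in products of Chebyshev polynomials shows that its monomial coefficients have absolute sum $O(9^{\sum_j\ell_jD_j})$. Also $\sum_j(j+1)\ell_jD_j\lesssim\theta'L$.

For small $\theta'$, the degree of $p$ is thus at most $L$. By (10), its averages over the two families differ by $O(e^{C\theta'L}\Delta)$, with $C$ independent of $\theta'$. By (4) we may take $\theta'$ so small that $e^{C\theta'L}\le B^{1/8}$. The average of $\psi$ over the first family is then $O(1/L+B^{1/8}\Delta)$.

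*Combining the scales.* By (9), some pair $k,l$ satisfies

$$\sum_{j\le j_0}2^{-j}[\sigma_k-\sigma_l']_j\lesssim r_*\big(1/L+B^{1/8}\Delta\big).$$

Admissibility gives $H_j(\sigma_k,\sigma_l')\le8r_j$ for the same pair. By (2) and $2^{j_0}\ge L$,

$$\sum_{j=j_0}^J2^{-js}r_j+2^{-Js}\lesssim\varepsilon_0+r_*/L .$$

Lemma A.1(a) with $i=j_0$ now bounds $\|\sigma_k-\sigma_l'\|_s$, and this norm is at least $\bar d_s(\mu,\mu')$. ∎

### A.6 Proof of Theorem 1

**Upper bounds.** The loss is bounded on $\mathcal M$, so the failure event of Proposition 3 costs $O(1/N)$. Bounded values of $K$ are absorbed in the constants.

If $K\ge n^{1/2+\delta}$, the minimizing family has generating function within $2\|\hat\Phi-\Phi_{\sigma^\circ}\|_w$ of $\Phi_{\sigma^\circ}$. Propositions 5 and 6 bound the risk by a constant times

$$K^{-1}+\varepsilon_0+r_*/L+r_*B^{-1/8}.$$

By (4), this is $O(\varepsilon)$ for every $s$.

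Otherwise return the template $\nu$ and use (3).

- If $K\le n^{1/2-\delta}$, both $\sqrt{(\log N)/n}$ and $N^{-1/3}(\log N)^{(d+3)/2}$ are $O(1/K)$.
- If $s<(d+1)/3$, take $\delta$ so small that $(3/2+\delta)s/(d+1)<1/2$. Then $\sqrt{(\log N)/n}\lesssim N^{-s/(d+1)}$ for all $K\le n^{1/2+\delta}$.
- In the remaining case, $N^{-1/3}\le K^{-1}+n^{-1/2}$ gives the claim up to logarithms.

With known poses, run the first selection in the proof of Proposition 3 with $h_l'=h_l$. Integrating the tail bound of Lemma A.2 gives measures $F_j$ with $\mathbb EH_j(F_j,\rho_{k/K})\lesssim\beta_j$. Minimize $\sum_j2^{-js}H_j(\cdot,F_j)$ over $\mathcal M$, and apply Lemma A.1(a) and (2).

**Lower bound from time resolution.** Take $h_k=I$. The point masses at the origin with weights $1$ and $1+\operatorname{dist}(t,K^{-1}\mathbb Z)$ both define paths in $\mathcal P$. Their data have the same law, and their integrated distance is at least $1/(4K)$.

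**Lower bound from the number of cells.** Again take $h_k=I$, and put $m=\lceil N^{1/(d+1)}\rceil$. We may assume that $m$ is large and $m\le K$, since otherwise the term $1/K$ dominates.

Place $m^d$ atoms of mass $m^{-d}$ on a grid of spacing $c/m$ in the ball of radius $1/2$, with $c=1/(2\sqrt d)$. On each time block $[i/m,(i+1)/m]$, displace each atom along the first axis by $\pm\frac c2\operatorname{dist}(t,m^{-1}\mathbb Z)$. The signs are independent and uniform over atoms and blocks. All these paths lie in $\mathcal P$.

Fix $t$ in the middle third of a block, and let $\omega$ be the signs of that block. The $2m^d$ possible positions are at least $c/(3m)$ apart. Testing with disjoint bumps gives

$$\|\rho_t^\omega-\rho_t^{\omega'}\|_s\gtrsim m^{-s-d}\,\#\{a:\omega_a\ne\omega_a'\}.\tag{11}$$

Fix $\omega$ and a small constant $c'$. If $\bar d_s(\rho_t^\omega,\rho_t^{\omega'})<c'm^{-s}$, then $\|h\rho_t^\omega-\rho_t^{\omega'}\|_s\le2c'm^{-s}$ for some $h$ in a fixed net of $G_3$ with $m^{O(1)}$ elements. By (11), the vectors $\omega'$ assigned to one $h$ form a set of Hamming diameter $O(c'm^d)$. So there are at most $m^{O(1)}2^{m^d/20}$ such vectors in total.

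In one block, each atom is sampled at most $nm^{-d}(K/m+1)\le2$ times in expectation. Since $e^{-2}>1/10$, with probability at least $1/2$ there are at least $m^d/10$ unsampled atoms. Their signs remain uniform given the data. On this event, any estimate is within $c'm^{-s}/2$ of $\rho_t$ with posterior probability at most $m^{O(1)}2^{-m^d/20}\le1/2$. Integrating over $t$ gives a risk of order at least $m^{-s}\asymp N^{-s/(d+1)}$.

**Lower bound from the frames.** Choose $\tau\in[\sqrt{L/n},1]$, and put

$$a=\frac{\sqrt{L/n}}{4\tau}\le\frac14,\qquad M=\lceil4L/\tau\rceil .$$

On the unit circle in the first two spatial coordinates, consider the stationary tissues

$$\mu_\pm=\Big(1+a\cos\vartheta\pm\tfrac14\cos M\vartheta\Big)\frac{d\vartheta}{2\pi}.$$

Rotate each section by an independent uniform angle.

*The data cannot separate them.* Relative to the uniform Poisson process of total intensity $n$, with points $\vartheta_i$, consider the likelihood ratio

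$$\Lambda(\alpha,\alpha')=\prod_i\Big(1+a\cos(\vartheta_i-\alpha)+\tfrac14\cos(M\vartheta_i-\alpha')\Big)=\sum_{l,m}c_{l,m}e^{i(l\alpha+m\alpha')}.$$

The two laws of one section have likelihood ratios equal to the averages over $\alpha$ of $\Lambda(\alpha,M\alpha)$ and $\Lambda(\alpha,M\alpha+\pi)$. Their total variation distance is therefore at most $\sum_{m\text{ odd}}\mathbb E|c_{-Mm,m}|$.

Replace $\alpha$ by $\alpha\pm i\tau$. The real part of each factor is at least $1/3$ and has mean one in $\vartheta_i$. The imaginary part is at most $a\sinh\tau$ in absolute value. So the modulus exceeds the real part by at most $3a^2\tau^2$, and

$$\mathbb E|\Lambda(\alpha\pm i\tau,\alpha')|\le e^{3na^2\tau^2}\le K .$$

Shifting the contour in the Fourier integral gives $\mathbb E|c_{l,m}|\le Ke^{-|l|\tau}$. The distance for one section is at most $3K^{-3}$. For all $K$ sections it is at most $1/3$.

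*Their shapes differ.* Let $\Delta=\|h\mu_+-\mu_-\|_s$ with $h=(R,b)$. We may assume $|b|\le3$, since otherwise $\Delta\gtrsim1$. The moments of $h\mu_+$ and $\mu_-$ up to degree three then differ by $O(\Delta)$.

Both $\mu_\pm$ have centroid $\bar x=(a/2)e_1$, and

$$\int|x-\bar x|^2(x-\bar x)\,d\mu_\pm=-a\big(\tfrac12-\tfrac{a^2}4\big)e_1 .$$

This vector transforms by $R$, so $|Re_1-e_1|\lesssim\Delta/a$. Comparing centroids gives $|b|\lesssim\Delta$. Thus $h$ changes the first coordinate of each point of the circle by $O(\Delta/a)$.

Take $f(z)=\chi(x_1)\cos(M\arccos x_1)$, where $\chi\ge0$ is a fixed smooth bump supported in $(-\frac12,\frac12)$. Then $\|f\|_{C^1}\lesssim M$ and $\|f\|_{C^s}\lesssim M^s$. Hence

$$1\lesssim\langle f,\mu_+-\mu_-\rangle=\langle f,\mu_+-h\mu_+\rangle+\langle f,h\mu_+-\mu_-\rangle\lesssim\frac{M\Delta}a+M^s\Delta .$$

It follows that $\bar d_s(\mu_+,\mu_-)\gtrsim\min(a/M,M^{-s})$, and $a/M\asymp(nL)^{-1/2}$. With $\tau=1$ and $n\ge L^{2s-1}$, the minimum has order $(nL)^{-1/2}$. Le Cam's two-point bound completes the proof. ∎

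For $s=1$ one may also take $\tau=\sqrt{L/n}$, so that $a=1/4$. The same price therefore holds for a strongly polarized tissue.

### A.7 Proof of Theorem 2

We prove a deterministic statement. Suppose $(\rho,\phi),(\rho',\phi')\in\mathcal H$ and

$$\int_0^1\bar d_s(\rho_t,\rho_t')\,dt\le\tau^2,\qquad\tau>0.$$

Then, after one rigid motion, all three errors in Theorem 2 are $O(\tau^{1/2})$.

This implies the theorem. Take a shape estimator of risk at most $2\mathcal R_s$. Replace it by an element of a countable dense subset of $\mathcal H$ that is nearest in integrated $\bar d_s$, up to an additive $\mathcal R_s$. The new risk is $O(\mathcal R_s)$, and Jensen's inequality applies.

*A time grid.* We may assume that $\tau$ is small. Averaging over $t_0\in[0,\tau)$ gives a grid $t_i=t_0+i\tau$ in $[0,1]$ and poses $\tilde h_i\in G_3$ such that

$$e_i=\|\rho_{t_i}-\tilde h_i\rho_{t_i}'\|_s,\qquad\sum_ie_i\lesssim\tau .$$

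Fix a grid interval $[t_i,t_{i+1}]$ and move $(\rho',\phi')$ by $\tilde h_i$. This preserves horizontality. Write $\rho_+,\rho_+'$ for the two measures at time $t_{i+1}$, and put

$$h=\tilde h_i\tilde h_{i+1}^{-1},\qquad\psi=\phi_{t_i}-\phi_{t_i}',\qquad E_i^2=\int(|\nabla\psi|^2+\lambda\psi^2)\,d\rho_{t_i}.$$

Then $\|h\rho_+-\rho_+'\|_s=e_{i+1}$. For $\|f\|_{C^{s+1}}\lesssim1$, the time derivatives of $\langle f,\rho_t\rangle$ and $\langle f,\rho_t'\rangle$ are Lipschitz. Subtracting the two continuity equations gives

$$\langle f,\rho_+-\rho_+'\rangle=\tau\int(\nabla\psi\cdot\nabla f+\lambda\psi f)\,d\rho_{t_i}+O(e_i+\tau^2).\tag{12}$$

*The fields.* By (12) and asymmetry, $|h|\lesssim\tau$. Hence $hz=z+\xi(z)+O(\tau^2)$ on bounded sets, for a rigid field $\xi$ of size $O(\tau)$. Therefore

$$\langle\psi,h\rho_+-\rho_+\rangle=\int\nabla\phi_{t_i}\cdot\xi\,d\rho_{t_i}-\int\nabla\phi_{t_i}'\cdot\xi\,d\rho_{t_i}'+O(\tau^2).$$

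Both integrals vanish by horizontality. Taking $f=\psi$ in (12) now gives $\tau E_i^2\lesssim e_i+e_{i+1}+\tau^2$. Summing over the $O(1/\tau)$ intervals,

$$\sum_i\tau E_i^2\lesssim\tau,\qquad\sum_i\tau E_i\lesssim\tau^{1/2}.$$

*One frame.* Use (12) and asymmetry once more:

$$|\tilde h_i\tilde h_{i+1}^{-1}|\lesssim\|h\rho_+-\rho_+\|_{s+1}\lesssim\tau E_i+e_i+e_{i+1}+\tau^2 .$$

The function $|\cdot|$ is subadditive on $G$, so $\max_i|\tilde h_0\tilde h_i^{-1}|\lesssim\tau^{1/2}$. Using $\tilde h_0$ in place of every $\tilde h_i$ therefore changes the measures, and the fields on the unit ball, by $O(\tau^{1/2})$. The measure error and the squared field error are Lipschitz in time. This proves the first two bounds.

*Trajectories.* Equation (1) has bounded Lipschitz coefficients here, so it is solved by characteristics. Thus $\rho_t$ is the pushforward by $X_t$ of $\rho_0$, reweighted by a factor in $[1/e,e]$. Gronwall's inequality gives

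$$\sup_t|X_t-X_t'|\lesssim\int_0^1|u_t-u_t'|(X_t)\,dt .$$

Squaring and integrating against $\rho_0$ reduces the third bound to the second. ∎
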